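\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage{xspace}
\usepackage[allcolors=blue,colorlinks=true]{hyperref}

\newcommand{\carp}{\texttt{CARP}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{A Short Proof of Path Convergence for Convex Clustering via a Monotone Energy}
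\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \carp algorithm of Weylandt, Nagorski, and Allen approximates the convex clustering path by spending one ADMM step on each level of a geometric grid. Their main theorem says that the primal and dual iterates converge to the exact paths in the Hausdorff metric as the grid is refined. Its proof rests on a linear convergence rate for the ADMM, uniform along the path, and on Lipschitz continuity of both solution paths. We give a short, self-contained proof which uses neither. The squared length of a \carp step divided by the current regularization level, plus a small multiple of the fusion penalty, never increases. Hence every step is short, every iterate nearly satisfies the optimality conditions, and the theorem follows by compactness. The proof covers all data, weights, and $\ell_q$ fusion penalties. We also settle two points in the original statement: the initial value of the dual variable, and the meaning of the dual path when dual solutions are not unique.
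\end{abstract}

\emph{Keywords}: Convex Clustering, Algorithmic Regularization, ADMM, Regularization Paths, Hausdorff Convergence

\section{Introduction}

Convex clustering assigns a centroid to each observation and penalizes the differences between centroids, so that clusters form as the penalty grows \citep{Pelckmans:2005,Hocking:2011,Lindsten:2011}. Its natural output is the entire path of solutions, which is costly to obtain by running a splitting method \citep{Chi:2015} to convergence at many penalty levels. \citet{Weylandt:2019} proposed the \carp algorithm, which raises the level by a factor $t$ after each step of the Alternating Direction Method of Multipliers (ADMM), beginning from a small level $\epsilon$. Their Theorem 1 states that the resulting primal and dual iterates converge to the exact paths in the Hausdorff metric as $(t,\epsilon)\to(1,0)$.

Their proof follows the distance from the iterate to a moving solution. This requires two substantial inputs. The ADMM must contract that distance by one factor $c<1$ at all levels, for which they appeal to the linear convergence theory of \citet{Hong:2017}. The primal and dual solutions must also be Lipschitz functions of the level. Both inputs are delicate, because the penalty is not smooth and the dual solution is in general not unique.

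Our contribution is a proof that needs neither input. We compare each iterate with the \emph{previous iterate}. The difference between the two is exactly the error in the optimality conditions, and a few lines of algebra bound it along the whole run. No convergence theorem for the ADMM is used, and no regularity of the solution path, not even continuity.

Section \ref{sec:cclust} recalls the problem and its dual. Section \ref{sec:carp} states the algorithm and the theorem, explains the proof, and reviews earlier work, and Section \ref{sec:discussion} discusses the scope of the argument. The complete proof is Section \ref{app:proof} of the Supplementary Materials.

\section{Convex Clustering and Duality}\label{sec:cclust}

\subsection{Convex Clustering}

Let $\bX\in\R^{n\times p}$ be the data. Consider the graph on the $n$ observations whose $m$ edges are the pairs with positive fusion weights $w_1,\dots,w_m$, and let $\bD\in\R^{m\times n}$ be its directed difference matrix. Fix $q\in[1,\infty]$, with conjugate exponent $q'$. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Frobenius norm and inner product. The convex clustering solution at level $\lambda\ge0$ is the unique minimizer
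\begin{equation}\label{eqn:primal}
\hat{\bU}_\lambda=\argmin_{\bU\in\R^{n\times p}}\ \tfrac12\|\bX-\bU\|^2+\lambda P(\bD\bU),
\qquad P(\bV)=\sum_{l=1}^m w_l\|\bV_{l\cdot}\|_q .
\end{equation}
The penalty $P$ is a norm, with dual unit ball $\cB=\{\bZ:\|\bZ_{l\cdot}\|_{q'}\le w_l\text{ for all }l\}$. Thus $\ip{\bZ}{\bV}\le\lambda P(\bV)$ for all $\bZ\in\lambda\cB$ and all $\bV$, and
\begin{equation}\label{eqn:subgrad}
\bZ\in\lambda\,\partial P(\bV)\iff \bZ\in\lambda\cB\ \text{ and }\ \ip{\bZ}{\bV}=\lambda P(\bV).
\end{equation}

\subsection{The Dual Path}\label{sec:dual}

The dual of \eqref{eqn:primal} maximizes $\frac12\|\bX\|^2-\frac12\|\bX-\bD^T\bZ\|^2$ over $\bZ\in\lambda\cB$. Let $\cZ_\lambda$ denote its set of solutions. For $\bZ\in\lambda\cB$, the primal objective minus the dual objective is a sum of two non-negative terms,
\[
\tfrac12\|\bU-\bX+\bD^T\bZ\|^2+\big[\lambda P(\bD\bU)-\ip{\bZ}{\bD\bU}\big].
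\]
Hence $\bU=\hat{\bU}_\lambda$ and $\bZ\in\cZ_\lambda$ whenever
\begin{equation}\label{eqn:kkt}
\bU=\bX-\bD^T\bZ,\qquad \bV=\bD\bU,\qquad \bZ\in\lambda\,\partial P(\bV).
\end{equation}
In this case we call $(\bU,\bZ)$ an \emph{optimal pair at $\lambda$}.

\citet{Weylandt:2019} write $\hat{\bZ}_\lambda$ for the dual solution. It is unique if the graph is a forest, since $\bD^T$ is then injective. If the graph has a cycle, $\cZ_\lambda$ grows without bound as $\lambda\to\infty$, so no finite run can be close to all dual solutions. We therefore measure the dual error at $\lambda$ by $\dist(\bZ,\cZ_\lambda)$, which equals $\|\bZ-\hat{\bZ}_\lambda\|$ whenever the solution is unique. Proposition \ref{prop:single} below shows that the theorem also holds for one fixed choice of $\hat{\bZ}_\lambda\in\cZ_\lambda$.

\section{\carp: Path Convergence via a Monotone Energy}\label{sec:carp}

Algorithm \ref{alg:carp} states \carp. We index the levels so that $\gamma_k$ is the one which produces the $k^{\text{th}}$ iterate; it is called $\gamma^{(k-1)}$ by \citet{Weylandt:2019}.

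\begin{algorithm}[H]
\caption{\carp with step size $t>1$ and initial level $\epsilon>0$}\label{alg:carp}
Set $(\bU^{(0)},\bV^{(0)},\bZ^{(0)})=(\bX,\bD\bX,0)$ and $\gamma_0=0$.\\
For $k=1,2,\dots$, as long as $\bV^{(k-1)}\neq0$, set $\gamma_k=\epsilon t^{k-1}$ and
\begin{enumerate}
\item[(i)] $\bU^{(k)}=(\bI+\bD^T\bD)^{-1}\big(\bX+\bD^T(\bV^{(k-1)}-\bZ^{(k-1)})\big)$
\item[(ii)] $\bV^{(k)}=\prox_{\gamma_kP}\big(\bD\bU^{(k)}+\bZ^{(k-1)}\big)$
\item[(iii)] $\bZ^{(k)}=\bZ^{(k-1)}+\bD\bU^{(k)}-\bV^{(k)}$
\end{enumerate}
Return all iterates.
\end{algorithm}

The run begins at the exact solution for $\lambda=0$, which is the starting point used in the original proof (at the base of the induction in its Lemma 3). The original pseudocode instead prints $\bZ^{(0)}=\bD\bX$. Section \ref{app:init} shows that the theorem is false with that value, and that it becomes true again once an initial transient is discarded.

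\begin{thm}[\citealp{Weylandt:2019}, Theorem 1]\label{thm:main}
Fix any data, any weights, and any $q\in[1,\infty]$. If $(t,\epsilon)\to(1,0)$ in any manner, then
\begin{align*}
\max\Big\{\sup_{\lambda}\inf_k\|\bU^{(k)}-\hat{\bU}_\lambda\|,\ \sup_k\inf_{\lambda}\|\bU^{(k)}-\hat{\bU}_\lambda\|\Big\}&\longrightarrow0,\\
\max\Big\{\sup_{\lambda}\inf_k\dist(\bZ^{(k)},\cZ_\lambda),\ \sup_k\inf_{\lambda}\dist(\bZ^{(k)},\cZ_\lambda)\Big\}&\longrightarrow0,
\end{align*}
where $\lambda$ ranges over $[0,\infty)$ and $k$ over all iterates of Algorithm \ref{alg:carp}.
\end{thm}

The proof in Section \ref{app:proof} has three ingredients:
i) each iterate satisfies \eqref{eqn:kkt} at $\lambda=\gamma_k$, up to errors given by the increments $\Delta\bV^{(k)}=\bV^{(k)}-\bV^{(k-1)}$ and $\Delta\bZ^{(k)}=\bZ^{(k)}-\bZ^{(k-1)}$;
ii) the energy
\begin{equation}\label{eqn:energy}
E_k=\frac{\|\Delta\bV^{(k)}\|^2+\|\Delta\bZ^{(k)}\|^2}{\gamma_k}+2\Big(1-\frac1t\Big)P(\bV^{(k)}),\qquad k\ge1,
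\end{equation}
starts at size $O(\epsilon+t-1)$ and never increases;
and iii) the run stops at a bounded level. The increments therefore vanish uniformly, and every limit of iterates is an optimal pair.

When the dual solution is not unique, \carp in fact selects a single dual path. The proof of Theorem \ref{thm:main} does not use this complement, which we establish in Section \ref{app:single}.

\begin{prop}\label{prop:single}
There is a choice of $\hat{\bZ}_\lambda\in\cZ_\lambda$ for $\lambda\ge0$, independent of $(t,\epsilon)$, such that the Hausdorff distance $d_H(\{\bZ^{(k)}\},\{\hat{\bZ}_\lambda\})$ tends to zero as $(t,\epsilon)\to(1,0)$.
\end{prop}

\subsection{Related Work}

One-step ADMM paths were introduced by \citet{Hu:2016}. Theorem \ref{thm:main} is due to \citet{Weylandt:2019}, and theirs is the only earlier proof we know of. As in that proof, one of our steps is to bound the level at which the run stops.

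The algebra we use comes from the classical analysis of the ADMM at a \emph{fixed} level. Lemma \ref{lem:step} is the computation behind the non-expansiveness of Douglas--Rachford splitting \citep{Lions:1979,Eckstein:1992}. Applied to an iterate and a solution, it gives the usual Lyapunov function \citep[Appendix A]{Boyd:2011}, which we use for termination. Applied to consecutive iterates, it gives the result of \citet{He:2015} that ADMM increments are non-increasing. That result is the closest precursor of our argument. What we add is that, when the level grows geometrically, the defect in their inequality telescopes against the penalty, which yields \eqref{eqn:energy}.

\citet{Simonetto:2017} and \citet{DallAnese:2019} study general methods that take one step per problem in a changing sequence of problems. Assuming a bound on the motion of the solutions, they control the average residual for averaged maps and the tracking error at each step for contractions. Theorem \ref{thm:main} requires control at each step, and \eqref{eqn:energy} provides it without contraction or any assumption on the solutions.

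Proposition \ref{prop:single} draws on the theory of sweeping processes. \citet{Vladimirov:2013} proves their equicontinuity for classes of polyhedra, of uniformly strictly convex sets, and of their intersections. Our direct argument borrows the form of its Lyapunov function from the polyhedral theory \citep[see][]{Krejci:1999,Dupuis:1991}, and we claim no novelty for that technique.

\section{Discussion}\label{sec:discussion}

Hausdorff convergence of \carp follows from one monotone quantity and compactness. Section \ref{app:proof} uses only that $\bD$ is linear and that $P$ is a norm, so it applies unchanged to problems such as total variation denoising and trend filtering.

Like the original theorem, Theorem \ref{thm:main} asserts no rate. The original proof derives a bound of order $\epsilon+t-1$ from its contraction and Lipschitz lemmas, and we do not claim that bound. Our explicit estimate, Lemma \ref{lem:energy}, concerns the error in the optimality conditions. It would be interesting to find a similar energy for the bi-clustering algorithm \texttt{CBASS}, whose analysis \citet{Weylandt:2019} leave open for lack of a convergence rate for the underlying iteration.

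\begin{thebibliography}{99}

\bibitem[Boyd et~al.(2011)]{Boyd:2011}
Boyd, S., Parikh, N., Chu, E., Peleato, B., and Eckstein, J. (2011). Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Foundations and Trends in Machine Learning} 3, 1--122.

\bibitem[Burago et~al.(2001)]{Burago:2001}
Burago, D., Burago, Y., and Ivanov, S. (2001). \emph{A Course in Metric Geometry}. American Mathematical Society.

\bibitem[Chi and Lange(2015)]{Chi:2015}
Chi, E.~C. and Lange, K. (2015). Splitting methods for convex clustering. \emph{Journal of Computational and Graphical Statistics} 24, 994--1013.

\bibitem[Dall'Anese et~al.(2019)]{DallAnese:2019}
Dall'Anese, E., Simonetto, A., and Bernstein, A. (2019). On the convergence of the inexact running Krasnosel'skii--Mann method. arXiv:1904.08469.

\bibitem[Dupuis and Ishii(1991)]{Dupuis:1991}
Dupuis, P. and Ishii, H. (1991). On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. \emph{Stochastics and Stochastics Reports} 35, 31--62.

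\bibitem[Eckstein and Bertsekas(1992)]{Eckstein:1992}
Eckstein, J. and Bertsekas, D.~P. (1992). On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Mathematical Programming} 55, 293--318.

\bibitem[He and Yuan(2015)]{He:2015}
He, B. and Yuan, X. (2015). On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers. \emph{Numerische Mathematik} 130, 567--577.

\bibitem[Hocking et~al.(2011)]{Hocking:2011}
Hocking, T.~D., Joulin, A., Bach, F., and Vert, J.-P. (2011). Clusterpath: an algorithm for clustering using convex fusion penalties. \emph{Proceedings of the 28th International Conference on Machine Learning}.

\bibitem[Hong and Luo(2017)]{Hong:2017}
Hong, M. and Luo, Z.-Q. (2017). On the linear convergence of the alternating direction method of multipliers. \emph{Mathematical Programming} 162, 165--199.

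\bibitem[Hu et~al.(2016)]{Hu:2016}
Hu, Y., Chi, E.~C., and Allen, G.~I. (2016). ADMM algorithmic regularization paths for sparse statistical machine learning. In \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer. arXiv:1504.06637.

\bibitem[Krej\v{c}\'{\i}(1999)]{Krejci:1999}
Krej\v{c}\'{\i}, P. (1999). Evolution variational inequalities and multidimensional hysteresis operators. In \emph{Nonlinear Differential Equations}, Research Notes in Mathematics 404. Chapman \& Hall/CRC.

\bibitem[Lindsten et~al.(2011)]{Lindsten:2011}
Lindsten, F., Ohlsson, H., and Ljung, L. (2011). Clustering using sum-of-norms regularization: with application to particle filter output computation. \emph{IEEE Statistical Signal Processing Workshop}.

\bibitem[Lions and Mercier(1979)]{Lions:1979}
Lions, P.-L. and Mercier, B. (1979). Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM Journal on Numerical Analysis} 16, 964--979.

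\bibitem[Pelckmans et~al.(2005)]{Pelckmans:2005}
Pelckmans, K., De Brabanter, J., Suykens, J., and De Moor, B. (2005). Convex clustering shrinkage. \emph{PASCAL Workshop on Statistics and Optimization of Clustering}.

\bibitem[Simonetto(2017)]{Simonetto:2017}
Simonetto, A. (2017). Time-varying convex optimization via time-varying averaged operators. arXiv:1704.07338.

\bibitem[Vladimirov(2013)]{Vladimirov:2013}
Vladimirov, A. (2013). Equicontinuous sweeping processes. \emph{Discrete and Continuous Dynamical Systems, Series B} 18, 565--573.

\bibitem[Weylandt et~al.(2019)]{Weylandt:2019}
Weylandt, M., Nagorski, J., and Allen, G.~I. (2019). Dynamic visualization and fast computation for convex clustering via algorithmic regularization. arXiv:1901.01477.

\end{thebibliography}

\clearpage
\appendix
\renewcommand\theequation{A\arabic{equation}}
\setcounter{equation}{0}
\begin{center}\Large\bf Supplementary Materials\end{center}

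\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

We use three lemmas. Lemma \ref{lem:step} is an inequality of linear algebra; Lemma \ref{lem:energy} applies it to consecutive iterates; and Lemma \ref{lem:stop} applies it to an iterate and the fully fused solution. Throughout, $1<t\le2$ and $0<\epsilon\le1$, and ``bounded'' means bounded independently of $t$, $\epsilon$, and $k$. We write
\[
r_k=\|\Delta\bV^{(k)}\|^2+\|\Delta\bZ^{(k)}\|^2,\qquad P_k=P(\bV^{(k)}),\qquad R=\max_{\bZ\in\cB}\|\bZ\|.
\]

The iterates satisfy a perturbed form of \eqref{eqn:kkt}:
\begin{equation}\label{eqn:iter}
\bU^{(k)}=\bX-\bD^T(\bZ^{(k)}+\Delta\bV^{(k)}),\quad
\bV^{(k)}=\bD\bU^{(k)}-\Delta\bZ^{(k)},\quad
\bZ^{(k)}\in\gamma_k\,\partial P(\bV^{(k)}).
\end{equation}
The second relation is update (iii). The first follows on multiplying (i) by $\bI+\bD^T\bD$ and substituting for $\bD\bU^{(k)}$ from the second. The third is the optimality condition for (ii). All three also hold at $k=0$ if we put $\Delta\bV^{(0)}=\Delta\bZ^{(0)}=0$.

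\begin{lem}[One-Step Inequality]\label{lem:step}
If $u=-\bD^T(v+z-v_-)$ and $\bD u=v+z-z_-$, then
\[
\|v\|^2+\|z\|^2+2\ip{v}{z}\le\|v_-\|^2+\|z_-\|^2.
\]
\end{lem}

\begin{proof}
With $s=v+z$,
\[
0\ge-2\|u\|^2=2\ip{s-z_-}{s-v_-}=\|s\|^2+\|s-v_--z_-\|^2-\|v_-\|^2-\|z_-\|^2.\qedhere
\]
\end{proof}

\begin{lem}[Monotone Energy]\label{lem:energy}
The energy \eqref{eqn:energy} is non-increasing, and for all $k$
\[
r_k\le2\gamma_k\big[R^2\epsilon+(t-1)P(\bD\bX)\big].
\]
\end{lem}

\begin{proof}
Let $k\ge2$. Subtracting the two equations in \eqref{eqn:iter} at $k-1$ from those at $k$ shows that Lemma \ref{lem:step} applies with $u=\bU^{(k)}-\bU^{(k-1)}$, $(v,z)=(\Delta\bV^{(k)},\Delta\bZ^{(k)})$, and $(v_-,z_-)=(\Delta\bV^{(k-1)},\Delta\bZ^{(k-1)})$. Expanding the cross term and using \eqref{eqn:subgrad},
\[
\ip{\Delta\bV^{(k)}}{\Delta\bZ^{(k)}}\ge\gamma_kP_k+\gamma_{k-1}P_{k-1}-\gamma_kP_{k-1}-\gamma_{k-1}P_k .
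\]
Therefore
\begin{equation}\label{eqn:recursion}
r_k+2(\gamma_k-\gamma_{k-1})(P_k-P_{k-1})\le r_{k-1}.
\end{equation}
Divide by $\gamma_k$. Since $(\gamma_k-\gamma_{k-1})/\gamma_k=1-1/t$ and $r_{k-1}/\gamma_k\le r_{k-1}/\gamma_{k-1}$, we get $E_k\le E_{k-1}$.

At the first step, $\bU^{(1)}=\bX$ and $\bV^{(1)}=\prox_{\epsilon P}(\bD\bX)$. Hence $P_1\le P(\bD\bX)$ and $-\Delta\bV^{(1)}=\Delta\bZ^{(1)}=\bZ^{(1)}\in\epsilon\cB$. For $k\ge1$ it follows that $r_k/\gamma_k\le E_k\le E_1\le2R^2\epsilon+2(t-1)P(\bD\bX)$.
\end{proof}

\begin{lem}[Bounded Stopping Level]\label{lem:stop}
There is a constant $\Lambda$, independent of $(t,\epsilon)$, such that the run stops at an index $K$ with $\gamma_K\le\Lambda$.
\end{lem}

\begin{proof}
Let $\bZ^*$ minimize $\|\bX-\bD^T\bZ\|$ over all $\bZ$, so that $\bU^*=\bX-\bD^T\bZ^*$ satisfies $\bD\bU^*=0$. Fix $\lambda^*>0$ with $\bZ^*\in\lambda^*\cB$, and put $e_k=\|\bV^{(k)}\|^2+\|\bZ^{(k)}-\bZ^*\|^2$.

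While $\gamma_k\le\lambda^*$, we have $\bZ^{(k)}\in\lambda^*\cB$, so $e_k$ is bounded by \eqref{eqn:iter} and Lemma \ref{lem:energy}. When $\gamma_k>\lambda^*$, apply Lemma \ref{lem:step} with $u=\bU^{(k)}-\bU^*$, $(v,z)=(\bV^{(k)},\bZ^{(k)}-\bZ^*)$, and $(v_-,z_-)=(\bV^{(k-1)},\bZ^{(k-1)}-\bZ^*)$. Here $\ip{v}{z}\ge(\gamma_k-\lambda^*)P_k\ge0$, so $e_k\le e_{k-1}$.

Thus $e_k$ is bounded along the whole run, and all $\bZ^{(k)}$ lie in $M\cB$ for some constant $M\ge1$. Then $\gamma_kP_k=\ip{\bZ^{(k)}}{\bV^{(k)}}\le MP_k$, which forces $\bV^{(k)}=0$ as soon as $\gamma_k>M$. Take $\Lambda=2M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:energy} and \ref{lem:stop}, $\max_kr_k\to0$, and by \eqref{eqn:iter} all iterates are bounded. For $\lambda\ge0$, let $\bU(\lambda),\bV(\lambda),\bZ(\lambda)$ denote the last iterate with $\gamma_k\le\lambda$. Every iterate arises in this way from some $\lambda\in[0,\Lambda]$. Consider any sequence of runs, indexed by $j$, with $(t_j,\epsilon_j)\to(1,0)$.

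\textbf{Step i.} \emph{If $\lambda_j\to\lambda<\infty$, every limit point of $(\bU_j(\lambda_j),\bZ_j(\lambda_j))$ is an optimal pair at $\lambda$.}

In any run and for any $\lambda\ge0$,
\begin{equation}\label{eqn:almost}
\bZ(\lambda)\in\lambda\cB\qquad\text{and}\qquad\ip{\bZ(\lambda)}{\bV(\lambda)}\ge\frac{\lambda-\epsilon}{t}\,P(\bV(\lambda)).
\end{equation}
Indeed, if $k$ is the index of this iterate, then either $k=K$ and $\bV(\lambda)=0$, or $\lambda<\gamma_{k+1}\le t\gamma_k+\epsilon$ and \eqref{eqn:subgrad} applies. Passing to the limit in \eqref{eqn:almost} and in the two equations of \eqref{eqn:iter} gives \eqref{eqn:kkt}.

\textbf{Step ii.} \emph{The four suprema in the theorem tend to zero.}

Let $\cA_j$ be the set of pairs $(\bU^{(k)},\bZ^{(k)})$ in run $j$. The non-empty compact subsets of a compact metric space form a compact space under the Hausdorff distance $d_H$ \citep[Theorem 7.3.8]{Burago:2001}. So, along a subsequence, $d_H(\cA_j,\cA)\to0$ for some compact set $\cA$.

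Each point of $\cA$ is a limit of pairs $(\bU_j(\lambda_j),\bZ_j(\lambda_j))$ with $\lambda_j\in[0,\Lambda]$, and by Step i it is an optimal pair at any limit point of the $\lambda_j$. Conversely, Step i with $\lambda_j=\lambda$ shows that $\cA$ contains an optimal pair at each $\lambda\ge0$. Hence each of the four suprema is at most $d_H(\cA_j,\cA)$. Since every sequence of runs has such a subsequence, the theorem follows.
\end{proof}

\section{Variants of the Algorithm}\label{app:variants}

This section treats the other forms in which \citet{Weylandt:2019} write \carp. None of it is used in Section \ref{app:proof}.

\subsection{The Printed Initialization}\label{app:init}

With $\bV^{(0)}=\bZ^{(0)}=\bD\bX$, both limits in Theorem \ref{thm:main} can fail. Take $\bX=(0,0,8)^T$ and $\bD\bU=(U_1-U_2,\,U_2-U_3)^T$, with unit weights. By \eqref{eqn:kkt}, the unique solutions are
\[
\hat{\bU}_\lambda=(a,\,a,\,8-2a)^T,\qquad\hat{\bZ}_\lambda=(-a,\,-2a)^T,\qquad a=\min\{\lambda/2,\,8/3\}.
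\]
For every $(t,\epsilon)$, the iterate $\bU^{(1)}=(\bI+\bD^T\bD)^{-1}\bX=(1,2,5)^T$ is at distance at least $1/\sqrt2$ from the primal path, and $\bZ^{(0)}=(0,-8)^T$ is at distance at least $8/\sqrt5$ from the dual path. The failure is confined to an initial transient.

\begin{prop}\label{prop:burnin}
If $\bZ^{(0)}=\bD\bX$, Theorem \ref{thm:main} holds with $k$ restricted to $k\ge b$, for an index $b=O(\log(1/\epsilon))$ such that $\gamma_b\to0$.
\end{prop}

\begin{proof}
If $\bD\bX=0$, the two initializations agree and we take $b=0$. Otherwise, the matrix $\bH=\bD(\bI+\bD^T\bD)^{-1}\bD^T$ is positive semi-definite, with largest eigenvalue $\theta\in(0,1)$. By updates (i) and (iii), $\bY_k=\bV^{(k)}-\bD\bX$ satisfies
\[
\bY_k=\bH\bY_{k-1}+(\bI-\bH)\bZ^{(k-1)}-\bZ^{(k)},\qquad\bY_0=0.
\]
Since $\|\bZ^{(i)}\|\le R\gamma_k$ for $1\le i\le k$, summing a geometric series gives
\begin{equation}\label{eqn:transient}
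\bV^{(k)}=\bD\bX+\bH^{k-1}(\bI-\bH)\bD\bX+O(\gamma_k),\qquad k\ge1.
\end{equation}
Let $b=2+\lceil\log\epsilon/\log\theta\rceil$. Then $\theta^{b-2}\le\epsilon\le\gamma_b$ and $\gamma_b\le t^2\epsilon^{1+\log t/\log\theta}\to0$. As $\bH^{k-1}(\bI-\bH)$ is positive semi-definite, \eqref{eqn:transient} gives $\|\bV^{(k)}\|\ge\|\bD\bX\|-O(\gamma_b)$ for $k\le b$. So the run reaches index $b$ once $(t,\epsilon)$ is close to $(1,0)$.

By \eqref{eqn:transient} again, $(\bV^{(k)},\bZ^{(k)})$ is within $O(\gamma_b)$ of $(\bD\bX,0)$ for $k=b-1$ and $k=b$. Hence $E_b=O(\gamma_b+t-1)\to0$. The monotonicity of $E_k$ did not use the initialization, so $r_k\le\gamma_kE_b$ for $k\ge b$. With this bound in place of Lemma \ref{lem:energy}, the rest of Section \ref{app:proof} applies to the iterates $k\ge b$, where we assign iterate $b$ to all $\lambda<\gamma_b$. The only change is that the inclusion in \eqref{eqn:almost} becomes $\bZ(\lambda)\in\max\{\lambda,\gamma_b\}\cB$, which has the same limit.
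\end{proof}

\subsection{The ADMM Parameter and Zero Weights}

The detailed form of \carp has a fixed ADMM parameter $\rho>0$, and its dual estimate is $\rho\bZ^{(k)}$. Replacing $(\bD,\bV,\bZ,P)$ by $(\sqrt\rho\,\bD,\sqrt\rho\,\bV,\sqrt\rho\,\bZ,P/\sqrt\rho)$ leaves \eqref{eqn:primal} unchanged and turns its updates into those of Algorithm \ref{alg:carp}. Our proofs never use the form of $\bD$, so they cover every $\rho$.

Like that detailed form, we have dropped the pairs of zero weight from $\bD$. If they are kept, $P$ is only a seminorm and the run need not stop, but Theorem \ref{thm:main} remains true. Lemmas \ref{lem:step} and \ref{lem:energy} are unchanged. In Lemma \ref{lem:stop}, minimize over $\bZ\in\operatorname{span}\cB$, so that $\bD\bU^*\perp\cB$, and replace $\bV^{(k)}$ by $\bV^{(k)}-\bD\bU^*$ in $e_k$, $v$, and $v_-$. The proof again shows that $\bZ^{(k)}\in M\cB$ for all $k$ and that $P_k=0$ when $\gamma_k>M$. The proof of the theorem needs only $P_K=0$ at the last index, so it covers the run up to the first $K$ with $\gamma_K>M$, or the whole run if it stops earlier. Any later iterate has $r_k\le r_K$ by \eqref{eqn:recursion} and satisfies \eqref{eqn:iter} with $M$ in place of $\gamma_k$. These iterates are therefore bounded, and all their limit points as $(t,\epsilon)\to(1,0)$ are optimal pairs at $M$.

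\section{Convergence to a Single Dual Path}\label{app:single}

\begin{proof}[Proof of Proposition \ref{prop:single}]
We show that the step functions $\bZ(\cdot)$ of Section \ref{app:proof} are uniformly Cauchy as $(t,\epsilon)\to(1,0)$. Their limit $\hat{\bZ}_\lambda$ then lies in $\cZ_\lambda$ by Step i of that section, and $d_H(\{\bZ^{(k)}\},\{\hat{\bZ}_\lambda\})\le\sup_\lambda\|\bZ(\lambda)-\hat{\bZ}_\lambda\|\to0$. The functions are constant on $[\Lambda,\infty)$, so it is enough to consider $\lambda\le\Lambda$.

Write $\cB=\{\bZ:|A_i\bZ|\le1,\ i=1,\dots,N\}$, where each $A_i$ is a linear map into a space with a strictly convex norm $|\cdot|$. For $1<q<\infty$, take $A_i\bZ=\bZ_{i\cdot}/w_i$ with the $\ell_{q'}$-norm. For $q\in\{1,\infty\}$, $\cB$ is a symmetric polytope and we take linear functionals. For $I\subseteq\{1,\dots,N\}$, let $\Pi_I$ be the orthogonal projection onto
\[
L_I=\{\bG:\bD^T\bG=0\text{ and }A_i\bG=0\text{ for all }i\in I\}.
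\]
The map $A_i$ is injective on the orthogonal complement of $L_{I\cup\{i\}}$ in $L_I$. Hence there is $\mu>0$ with $|A_i\bG|\ge\mu\|\bG-\Pi_{I\cup\{i\}}\bG\|$ for all $I$, $i$, and $\bG\in L_I$.

\textbf{Step i.} \emph{A Lyapunov function.} Fix $\eta>0$. Choose $\eta^2=c_N>c_{N-1}>\dots>c_0>0$, in this order, so that for all $s<N$, all $i$, all $\lambda\le\Lambda$, all $\bZ,\bZ'\in\lambda\cB$, and all $\bG$,
\begin{equation}\label{eqn:scales}
\|\bZ-\bZ'-\bG\|^2\le c_s\ \text{ and }\ |A_i\bG|^2\ge\mu^2(c_{s+1}-c_s)
\quad\Longrightarrow\quad|A_i(\bZ-\bG/2)|\le\lambda.
\end{equation}
Given $c_{s+1}$, any small enough $c_s$ will do. Otherwise, letting $c_s\to0$ and using compactness, we would find $\lambda$, $i$, and $\bZ,\bZ'\in\lambda\cB$ with $A_i\bZ\ne A_i\bZ'$ and $|A_i(\bZ+\bZ')/2|\ge\lambda$, contrary to strict convexity. Define
\[
\Phi(\bW)=\max_I\big\{\|\Pi_I\bW\|^2+c_{|I|}\big\},\qquad\text{so that }\Phi(0)=\eta^2.
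\]

\textbf{Step ii.} \emph{A feasible direction.} Let $\bZ(\cdot)$ and $\bZ'(\cdot)$ come from two runs, and put $\bW=\bZ-\bZ'$. If both parameter pairs are close enough to $(1,0)$, then $\|\bW(\lambda)-\Pi_\emptyset\bW(\lambda)\|^2\le c_0$ for all $\lambda\le\Lambda$. Otherwise, Step i of Section \ref{app:proof} would give two optimal pairs at one level with different values of $\bD^T\bZ$, whereas \eqref{eqn:kkt} forces $\bD^T\bZ=\bX-\hat{\bU}_\lambda$.

Fix $\lambda\le\Lambda$ and omit it from the notation. Let $I$ attain the maximum in $\Phi(\bW)$, and put $\bG=\Pi_I\bW$. Then
\begin{equation}\label{eqn:dominate}
\|\bW\|^2\le\|\Pi_\emptyset\bW\|^2+c_0\le\Phi(\bW)=\|\bG\|^2+c_{|I|},
\end{equation}
so $\|\bW-\bG\|^2\le c_{|I|}$. For $i\notin I$, the maximality of $I$ gives
\[
\|\bG-\Pi_{I\cup\{i\}}\bG\|^2=\|\bG\|^2-\|\Pi_{I\cup\{i\}}\bW\|^2\ge c_{|I|+1}-c_{|I|},
\]
so \eqref{eqn:scales} applies with $s=|I|$. For $i\in I$, we have $A_i\bG=0$. Hence $\bZ-\bG/2\in\lambda\cB$ and, by symmetry, $\bZ'+\bG/2\in\lambda\cB$.

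\textbf{Step iii.} \emph{Monotonicity.} Suppose that $\bW(\cdot)$ jumps at $\lambda$, from $\bW_-$ to $\bW$. If the first run takes a step there, then $\lambda=\gamma_k$, and Step ii gives
\[
\ip{\bZ^{(k)}-\bG/2}{\bV^{(k)}}\le\gamma_kP_k=\ip{\bZ^{(k)}}{\bV^{(k)}}.
\]
Since $\bD^T\bG=0$, update (iii) yields $\ip{\bG}{\Delta\bZ^{(k)}}=-\ip{\bG}{\bV^{(k)}}\le0$. In the same way, a step of the second run at $\lambda$ has a non-negative inner product with $\bG$. Therefore $\ip{\bG}{\bW_-}\ge\ip{\bG}{\bW}=\|\bG\|^2$. This implies $\|\Pi_I\bW_-\|\ge\|\bG\|$, and so $\Phi(\bW_-)\ge\Phi(\bW)$.

Thus $\Phi(\bW(\lambda))$ is non-increasing in $\lambda$. As $\bW(0)=0$, \eqref{eqn:dominate} gives $\|\bW(\lambda)\|\le\eta$ for all $\lambda$, which is the uniform Cauchy property.
\end{proof}

\end{document}
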